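# Sensitivity Analysis of Variational Inequalities: Number of Solutions and Accuracy of the Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities over sets $\{x: G(x)\in Q\}$, where $G$ is $C^2$, the constraint is metrically subregular, and $Q$ is closed, convex and definable in an o-minimal structure (for instance, semialgebraic). The operator is piecewise smooth, and the parameters include an additive perturbation of it. We show that the contingent derivative of the solution multifunction counts solutions. For all but a vanishing fraction of the perturbations of size at most $t$, it gives the exact number of solutions within a fixed multiple of $t$ from the reference point, and asymptotically their derivatives. No nondegeneracy, constant rank or monotonicity condition is imposed. For conic constraints with sufficiently smooth data and primal and dual error bounds of exponent $\theta\in(0,1]$, the exceptional fraction is $O(t^{\theta/2})$ and the linearization error is $O(t^{1+\theta/2})$. Both exponents are best possible for every $\theta$. The count, without a rate, extends to parameter dependent constraints under Robinson stability.

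*Key words:* variational inequalities; sensitivity analysis; contingent derivatives; local uniqueness; metric projections; o-minimal structures

*MSC subject classification:* Primary: 90C31; secondary: 90C33, 49J53

## 1. Introduction.

We study the solution set $\mathcal S(u)$ of the variational inequality

$$F(x,v)+a\in N_K(x),\qquad K:=\{x\in\mathbb R^n: G(x)\in Q\}, \tag{1.1}$$

near a given point $x_0\in\mathcal S(0)$. The parameter is $u=(v,a)\in\mathbb R^l\times\mathbb R^n$, the set $Q\subset\mathbb R^m$ is closed and convex, and $N_K(x)$ is the polar of the contingent cone, empty if $x\notin K$. Write $\Psi:=D\mathcal S(0|x_0)$ for the contingent derivative. Thus $d\in\Psi(u)$ iff there are $t_k\downarrow0$ and $(u_k,d_k)\to(u,d)$ with $x_0+t_kd_k\in\mathcal S(t_ku_k)$.

Our starting point is a result of Shapiro [16, Theorems 4.2 and 4.3]. Let $G$ be $C^2$, let $F$ be locally Lipschitz and directionally differentiable, let $Q$ be second order regular at $G(x_0)$, and let Robinson's constraint qualification hold. Then every $d\in\Psi(p,a)$ solves the linearized system

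$$0\in-2\big[F'((x_0,0),(d,p))+a\big]+\partial\phi(d). \tag{1.2}$$

Here the sigma term $\phi(d)$ equals $-\sup\{\langle F(x_0,0),w\rangle: w\in T^2_K(x_0,d)\}$ on the critical cone and $+\infty$ elsewhere, with $T_K^2$ the second order tangent set. If (1.2) has only the zero solution for $(p,a)=0$, then $\mathcal S$ is locally upper Lipschitz.

The inclusion has since become an equality. Under metric subregularity, the contingent derivative of $N_K$ was computed by Gfrerer and Mordukhovich [8] for cone reducible $Q$, and by Mohammadi, Mordukhovich and Sarabi [10, §9] for parabolically regular and derivable $Q$.

Even an exact formula for $\Psi$ describes only a set of limits. It does not say how many solutions converge to one limit, how fast they converge, or whether their derivatives converge. The classical tools for such questions are strong regularity (Robinson [13]) and piecewise smoothness of the projection under a constant rank condition (Pang and Ralph [12]). Under Robinson's constraint qualification alone, a solution can split into several (cf. Robinson [14]). Genericity theorems for semialgebraic problems, such as Drusvyatskiy, Ioffe and Lewis [5], describe a typical perturbed problem but do not compare it with the linearization at a prescribed degenerate point.

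We answer these three questions when $G$ is $C^2$, the constraint is metrically subregular, $F$ is piecewise $C^1$, and $Q$ is *tame*, that is, definable in an o-minimal structure. Polyhedra and the second order, semidefinite, power and exponential cones are tame. Neither $F$ nor $G$ has to be tame. Put

$$\mathcal S_t(u):=t^{-1}\big(\mathcal S(tu)-x_0\big).$$

The main result, Theorem 4.1, shows that for every $R>0$,

$$\int_{\|a\|\le1}\big|\#(\mathcal S_t(p,a)\cap B_R)-\#(\Psi(p,a)\cap B_R)\big|\,da\to0\quad\text{as }t\downarrow0, \tag{1.3}$$

uniformly in $\|p\|\le1$. It also shows that the matched solutions and their derivatives converge in measure. Theorem 4.2 gives rates for conic constraints, and Example 4.1 shows that they are sharp. For finitely many smooth inequalities and smooth $F$, the integral in (1.3) is $O(t^{1/2})$ and the linearization error is $O(t^{3/2})$. To our knowledge these results are new even in that case.

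Tameness and second order regularity do not imply one another, and some assumption beyond those of [16] is needed. Under the hypotheses of [16] alone, the count can be wrong for almost every small parameter (Example 4.3).

The principal step is an $L^1$ estimate for Jacobians of the metric projection. Its proof borrows Yomdin's idea of treating smooth data through Taylor polynomials and uniform bounds of tame geometry (see Yomdin and Comte [18]). We also use Robinson's normal map [15] and the square root stability of minimizers (cf. Attouch and Wets [1]). Section 2 sets up the rescaled projections, and §3 proves the Jacobian estimate. The main results and examples are in §4, and §5 treats constraints that depend on the parameter.

Throughout, $B_r$ is the closed Euclidean ball of radius $r$ about $0$, $\#$ is cardinality, and $\operatorname{vol}$ is Lebesgue measure. We write $P_K$ for the metric projection and $\nabla$ for the Jacobian, which for Lipschitz mappings exists almost everywhere. The letter $c$ denotes constants that are independent of $t$ and may change from line to line.

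## 2. Preliminary results.

Until Theorem 4.1 we allow $G$ to depend on $v$, and replace $K$ in (1.1) by $K(v):=\{x:G(x,v)\in Q\}$. The following assumptions are in force.

**(A1)** The mapping $G$ is $C^2$. The mapping $F$ is continuous, and near $(x_0,0)$ its value at each point equals that of one of finitely many $C^1$ mappings $F_i$.

**(A2)** The set $Q$ is closed, convex and tame.

**(A3)** There is $\kappa>0$ such that $\operatorname{dist}(x,K(v))\le\kappa\operatorname{dist}(G(x,v),Q)$ for all $(x,v)$ near $(x_0,0)$.

We may assume that $F_i(x_0,0)=F(x_0,0)$ for all $i$. The mapping $F$ is locally Lipschitz and has a piecewise linear directional derivative (Facchinei and Pang [7, §4.6]).

Assumption (A3) is called Robinson stability. It follows from Robinson's constraint qualification (Bonnans and Shapiro [3, Theorem 2.87]), and it is metric subregularity when $G$ does not depend on $v$. By [8, Proposition 2.1] it implies, for $x\in K(v)$ and $(x,v)$ near $(x_0,0)$, that

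$$N_{K(v)}(x)=D_xG(x,v)^*N_Q(G(x,v)), \tag{2.1}$$

and that every $y\in N_{K(v)}(x)$ has a multiplier $\lambda$ in (2.1) with $\|\lambda\|\le\kappa\|y\|$.

We fix an o-minimal structure on the real field containing $Q$. A mapping is tame if its graph is, and a tame family consists of the fibers of one tame set. We need the following facts (van den Dries and Miller [4]).

**(T1)** Sets defined by first order formulas from polynomials and tame sets are tame. Tame subsets of $\mathbb R$ are finite unions of points and intervals. In a tame family, the number of connected components is bounded.

**(T2)** A tame family of nonempty sets has a tame selection.

**(T3)** The boundary of a tame set is null, and a tame mapping is $C^2$ outside a closed tame null set.

We record two consequences. First, consider a tame family of real functions $f$ on intervals. By (T1) and (T3), removing a uniformly bounded number of points splits each domain into open intervals $J$ on which $f$ is $C^1$ and both $f$ and $\dot f$ are monotone. On such an interval,

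$$\int_J|\dot f|\le2\sup|f|,\qquad |\dot f(s)|\le\frac{2\sup|f|}{\operatorname{dist}(s,\partial J)}. \tag{2.2}$$

Second, for a tame family of subsets $\Sigma$ of a fixed ball in $\mathbb R^n$,

$$\operatorname{vol}(\Sigma+B_\eta)\le\operatorname{vol}(\Sigma)+c\eta,\qquad 0<\eta\le1. \tag{2.3}$$

To see this, add the coordinate segments $[-\eta,\eta]e_j$ one at a time. At each step, a line parallel to $e_j$ meets the current set in a bounded number of intervals. By Fubini's theorem the volume grows by $O(\eta)$.

Choose $r_0>0$ so that the above local properties of $F$ and $G$ hold on a neighborhood of $W:=(x_0+B_{r_0})\times B_{r_0}$. Choose $L>0$ with $L\|D^2_{xx}G\|\le\frac12$ on $W$.

**Lemma 2.1.** *Let $(x,v),(x',v)\in W$, $\lambda\in N_Q(G(x,v)+b)\cap B_L$ and $\lambda'\in N_Q(G(x',v))\cap B_L$. Put $y:=D_xG(x,v)^*\lambda$ and $y':=D_xG(x',v)^*\lambda'$. Then*

$$\|x-x'\|\le2\|(x+y)-(x'+y')\|+2(L\|b\|)^{1/2}.$$

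*Proof.* We have $\langle\lambda,G(x',v)-G(x,v)-b\rangle\le0$. Taylor's formula gives $\langle y,x'-x\rangle\le\frac14\|x-x'\|^2+L\|b\|$, and the same bound holds for $\langle y',x-x'\rangle$. Adding the two,

$$\tfrac12\|x-x'\|^2\le\langle(x+y)-(x'+y'),x-x'\rangle+2L\|b\|.$$

Solving this quadratic inequality gives the assertion. □

Put $r_1:=\min\{r_0/3,L/(2\kappa)\}$. For small $v$ we have $\operatorname{dist}(x_0,K(v))\le r_1$. A nearest point $x\in K(v)$ to $w\in x_0+B_{r_1}$ then lies in $x_0+B_{r_0}$, and the normal vector $w-x$ has a multiplier in $B_L$. By Lemma 2.1, $P_{K(v)}$ is single valued and $2$-Lipschitz on $x_0+B_{r_1}$. Moreover, if $x$ and $x+y$ lie in that ball, then

$$y\in N_{K(v)}(x)\iff P_{K(v)}(x+y)=x. \tag{2.4}$$

Fix $\tau>0$ so small that $y_0:=\tau F(x_0,0)$ has norm at most $r_1/2$. For $p\in\mathbb R^l$ and small $t>0$, define

$$P_t(z)=P_t(z,p):=t^{-1}\big(P_{K(tp)}(x_0+y_0+tz)-x_0\big),\qquad G_t(h):=G(x_0+th,tp).$$

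Let $\hat G_t(h)$ be the second order Taylor polynomial of $G$ at $(x_0,0)$, evaluated at $(x_0+th,tp)$. Let $\delta(t)$ be $t$ plus the sum of the moduli of continuity of $D^2G$ and the $DF_i$ on $W$. Then $\delta$ is subadditive and tends to $0$ with $t$. Uniformly for bounded $(h,p)$,

$$\|D^j(G_t-\hat G_t)(h)\|\le ct^2\delta(t),\qquad j=0,1,2. \tag{2.5}$$

**Definition 2.1.** A vector $h$ is an *$\alpha$-solution* at $(t,z,p)$ if there are $\lambda\in B_L$ and $b,q\in B_\alpha$ such that

$$\lambda\in N_Q(\zeta),\quad \zeta:=\hat G_t(h)+t^2b,\qquad D\hat G_t(h)^*\lambda=ty_0+t^2(z-h+q). \tag{2.6}$$

This condition is tame in $(h,\alpha,t,z,p)$, although $P_t$ need not be tame.

**Lemma 2.2.** *For $(h,z,p)$ in a bounded set and small $t$, the following hold.*

(i) *If $h=P_t(z)$, then $h$ is a $c\delta(t)$-solution.*

(ii) *If $h$ is an $\alpha$-solution with $\alpha\le1$, then $\|h-P_t(z)\|\le c(\alpha+\delta(t))^{1/2}$.*

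*Proof.* If $h=P_t(z)$, then there is $\lambda$ with

$$\lambda\in N_Q(G_t(h))\cap B_L,\qquad DG_t(h)^*\lambda=ty_0+t^2(z-h). \tag{2.7}$$

Hence (i) follows from (2.5). In case (ii), (2.5) shows that (2.6) holds with $G_t$ in place of $\hat G_t$ and with residuals of norm at most $\alpha+c\delta(t)$. Apply Lemma 2.1 to $x_0+th$ and $x_0+tP_t(z)$, and divide by $t$. □

**Proposition 2.1.** *There is a tame cone $\Omega\subset\mathbb R^l$ such that, as $t\downarrow0$ and uniformly for bounded $z$,*

$$P_t(z,p)\to P_0(z,p)\ \text{ if }p\in\Omega,\qquad \|P_t(z,p)\|\to\infty\ \text{ if }p\notin\Omega.$$

*The limit $P_0$ is tame, positively homogeneous in $(z,p)$, and $2$-Lipschitz in $z$. If $G$ does not depend on $v$, then $\Omega=\mathbb R^l$ and $P_0=P_K'(x_0+y_0,\cdot)$.*

*Proof.* Given $(z,p,d)$, let $T_\alpha$ be the set of $t>0$ for which there is an $\alpha$-solution within distance $\alpha$ of $d$. Let $\mathcal P$ be the tame set of triples such that $0\in\operatorname{cl}T_\alpha$ for all $\alpha>0$.

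By Lemma 2.2(i), $(z,p,d)\in\mathcal P$ whenever $d$ is a cluster point of $P_t(z,p)$. Conversely, for a triple in $\mathcal P$, each $T_\alpha$ contains an interval $(0,t_\alpha)$ by (T1). Lemma 2.2(ii) then gives $P_t(z,p)\to d$.

Since the $P_t(\cdot,p)$ are $2$-Lipschitz, this proves the alternative, and $\mathcal P$ is the graph of $P_0$. Homogeneity follows from $P_t(sz,sp)=sP_{st}(z,p)$. For a fixed set $K$, (2.4) gives $P_t(0)=0$, so the limit is finite. □

For tame $G$ independent of $v$, this differentiability is known; see Bolte, Daniilidis and Lewis [2], and Ouyang and Milzarek [11, Proposition 3.3].

## 3. Jacobians of metric projections.

Uniform convergence of the Lipschitz mappings $P_t$ gives only weak convergence of their Jacobians. We now prove strong convergence, with an estimate. For $\lambda\in N_Q(\zeta)$, consider the second subderivative of the indicator function $I_Q$:

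$$\omega(\zeta,\lambda,\xi):=\liminf_{s\downarrow0,\ \xi'\to\xi}\big[I_Q(\zeta+s\xi')-2s^{-1}\langle\lambda,\xi'\rangle\big].$$

This function is tame, and $\omega(\zeta,\lambda,0)=0$. The next two lemmas bound it from below and from above.

**Lemma 3.1.** *Let $(\zeta(s),\lambda(s))$ be a $C^1$ curve in the graph of $N_Q$, defined on an open interval. At each of its points,*

$$\omega(\zeta,\lambda,\xi)\ge\langle\dot\lambda,2\xi-\dot\zeta\rangle\quad\text{for all }\xi.$$

*Proof.* The function $\langle\lambda(s),\zeta(\cdot)\rangle$ is maximal at $s$, so $\langle\lambda,\dot\zeta\rangle\equiv0$. Consequently,

$$\langle\lambda(s),\zeta(s+r)-\zeta(s)\rangle=\int_0^r\langle\lambda(s)-\lambda(s+\sigma),\dot\zeta(s+\sigma)\rangle\,d\sigma=-\tfrac12r^2\langle\dot\lambda,\dot\zeta\rangle+o(r^2).$$

If $\zeta(s)+r\xi'\in Q$, with $r\downarrow0$ and $\xi'\to\xi$, then

$$0\ge\langle\lambda(s+r),\zeta(s)+r\xi'-\zeta(s+r)\rangle=r\langle\lambda,\xi'\rangle+\tfrac12r^2\langle\dot\lambda,\dot\zeta\rangle+r^2\langle\dot\lambda,\xi-\dot\zeta\rangle+o(r^2).$$

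Divide by $r^2/2$ and pass to the limit. □

**Lemma 3.2.** *Let $P_t$ be differentiable at $z$, and let $e\in\mathbb R^n$. Put $h:=P_t(z)$ and $w:=\nabla P_t(z)e$, and let $\lambda$ satisfy (2.7). Then*

$$\langle\lambda,D^2G_t(h)(w,w)\rangle+\omega\big(G_t(h),\lambda,DG_t(h)w\big)\le t^2\langle e-w,w\rangle.$$

*Proof.* By Danskin's theorem, $P_t$ is the gradient of

$$V(z):=\max\{\langle t^{-1}y_0+z,h'\rangle-\tfrac12\|h'\|^2: G_t(h')\in Q\}.$$

Put $h_s:=P_t(z+se)=h+sw+o(s)$. Integrating the gradient gives

$$V(z+se)-V(z)=s\langle e,h\rangle+\tfrac12s^2\langle e,w\rangle+o(s^2).$$

By the definition of $V$, the same difference equals

$$\langle t^{-1}y_0+z-h,h_s-h\rangle-\tfrac12\|h_s-h\|^2+s\langle e,h_s\rangle.$$

Comparing the two expressions and using (2.7), we get $\langle\lambda,DG_t(h)(h_s-h)\rangle=-\frac12s^2t^2\langle e-w,w\rangle+o(s^2)$. Therefore

$$-2s^{-2}\langle\lambda,G_t(h_s)-G_t(h)\rangle\to t^2\langle e-w,w\rangle-\langle\lambda,D^2G_t(h)(w,w)\rangle.$$

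Since $G_t(h_s)\in Q$ and $(G_t(h_s)-G_t(h))/s\to DG_t(h)w$, the assertion follows from the definition of $\omega$. □

For $p\in\Omega$ and a closed cube $Z$ centered at $0$, put

$$\rho(t):=\sup_Z\|P_t-P_0\|,\qquad \varepsilon(t):=\rho(t)+\delta(t)^{1/2}. \tag{3.1}$$

By Proposition 2.1, $\varepsilon(t)\to0$ as $t\downarrow0$.

**Theorem 3.1.** *Suppose that* (A1)–(A3) *hold and $p\in\Omega$. Then, for small $t$,*

$$\int_Z\|\nabla P_t(z)-\nabla P_0(z)\|\,dz\le c\,\varepsilon(t).$$

*Proof.* Fix a unit vector $e$. We first bound $\langle e,\nabla P_te\rangle$ from above by a tame function, and then estimate that function along lines.

For $\lambda\in B_L$, let $M_\lambda$ be the identity matrix plus the Hessian of $\langle\lambda,G(\cdot,0)\rangle$ at $x_0$. By the choice of $L$, $M_\lambda\succeq\frac12I$. Regard $t,\alpha>0$ and $\rho\ge0$ as independent variables. Call $(h,\lambda,b,q,w,\beta)$ *admissible* at $(z,t,\alpha,\rho)$ if (2.6) holds,

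$$\|\lambda\|\le L,\quad \|b\|,\|q\|,\|\beta\|\le\alpha,\quad\|w\|\le2,\quad\|h-P_0(z)\|\le\rho,$$

and

$$\langle M_\lambda w,w\rangle+t^{-2}\omega\big(\zeta,\lambda,D\hat G_t(h)w+t^2\beta\big)\le\langle e,w\rangle+\alpha. \tag{3.2}$$

Let $m(z)=m(z,t,\alpha,\rho)$ be the supremum of $\langle e,w\rangle$ over admissible tuples. Wherever such tuples exist, (T2) provides one that is a tame function of $(z,t,\alpha,\rho)$ and satisfies $\langle e,w\rangle\ge m(z)-\alpha$.

Now take $\rho=\rho(t)$ and $\alpha=c_1\delta(t)$, with $c_1$ large and $t$ so small that $\alpha\le1$. By Lemma 2.2(i), admissible tuples exist for every $z\in Z$: take $h=P_t(z)$, $w=0$ and $\beta=0$. If $P_t$ is differentiable at $z$, then Lemma 3.2 and (2.5) give an admissible tuple with $w=\nabla P_t(z)e$. Thus

$$\langle e,\nabla P_t(z)e\rangle\le m(z). \tag{3.3}$$

Restrict the selection to the part of a line $z=\bar z+se$ lying in $Z$. Split this segment into intervals on which all coordinates of $h$, $h-P_0$, $\lambda$, $b$ and $q$ are $C^1$ and satisfy (2.2). The number of intervals is bounded independently of $(\bar z,t,\alpha,\rho)$. If $r(s)$ denotes the distance from $s$ to their endpoints, then

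$$\|\dot\lambda\|\le\frac c{r(s)},\qquad\|\dot b\|+\|\dot q\|\le\frac{c\alpha}{r(s)},\qquad\int\|\dot h-\dot P_0\|\,ds\le c\rho. \tag{3.4}$$

Differentiating (2.6) with respect to $s$ yields

$$\dot\zeta=D\hat G_t(h)\dot h+t^2\dot b,\qquad D\hat G_t(h)^*\dot\lambda=t^2(e-M_\lambda\dot h+\dot q).$$

By Lemma 3.1, the second term in (3.2) is therefore at least

$$\langle e-M_\lambda\dot h+\dot q,\,2w-\dot h\rangle+\langle\dot\lambda,2\beta-\dot b\rangle.$$

Substituting this and completing the square, we obtain

$$\langle M_\lambda(w-\dot h),w-\dot h\rangle+\langle e,w-\dot h\rangle\le\alpha-\langle\dot q,w\rangle-\langle\dot q,w-\dot h\rangle-\langle\dot\lambda,2\beta-\dot b\rangle.$$

Since $M_\lambda\succeq\frac12I$, it follows that

$$\langle e,w-\dot h\rangle\le\alpha+2\|\dot q\|+\tfrac12\|\dot q\|^2+\|\dot\lambda\|\,(2\alpha+\|\dot b\|)\le\frac{c\alpha}{r(s)^2}.$$

The last inequality uses (3.4), $\alpha\le1$ and $r(s)\le\operatorname{diam}Z$. Also $m\le2$ and $\|\dot P_0\|\le2$. Hence

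$$m-\langle e,\dot P_0\rangle\le\min\{4,\,c\alpha/r(s)^2\}+\|\dot h-\dot P_0\|. \tag{3.5}$$

The integral of the right side over the segment is at most $c(\alpha^{1/2}+\rho)\le c\varepsilon(t)$.

Put $g:=\langle e,(\nabla P_t-\nabla P_0)e\rangle$. On almost every line parallel to $e$, (3.3) and (3.5) give $\int g_+\,ds\le c\varepsilon(t)$. The fundamental theorem of calculus gives $|\int g\,ds|\le2\rho(t)$. As $|g|=2g_+-g$, Fubini's theorem yields $\int_Z|g|\le c\varepsilon(t)$.

Finally, $P_t$ is a gradient, and so is its locally uniform limit $P_0$. Their Jacobians are therefore symmetric almost everywhere. Applying the last estimate to $e=e_i$ and $e=(e_i+e_j)/\sqrt2$, $i\ne j$, bounds every entry of $\nabla P_t-\nabla P_0$. □

## 4. Number and differentiability properties of solutions.

For $\|p\|\le1$ put

$$F_{[t]}(h):=t^{-1}\big(F(x_0+th,tp)-F(x_0,0)\big),\qquad F_{[0]}(h):=F'((x_0,0),(h,p)),$$

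and define the rescaled normal maps

$$\Phi_t(z):=\tau^{-1}(z-P_t(z))-F_{[t]}(P_t(z)).$$

For $p\in\Omega$ this definition includes $t=0$, and we set $\mathcal S_0(p,a):=\{P_0(z):\Phi_0(z)=a\}$. For bounded $(h,a)$ and small $t\ge0$,

$$h\in\mathcal S_t(p,a)\iff h=P_t(z)\ \text{ for }\ z=h+\tau(F_{[t]}(h)+a). \tag{4.1}$$

This follows from (2.4) if $t>0$, and from the definition if $t=0$. Thus $z\mapsto(\Phi_t(z),P_t(z))$ is locally a bi-Lipschitz parameterization of the graph of $\mathcal S_t(p,\cdot)$.

Fix $R>0$. Choose the cube $Z$ in (3.1) so that its interior contains all the points $z$ in (4.1) with $\|h\|\le R$, $\|a\|\le2$, $\|p\|\le1$ and small $t\ge0$. Then, for $\|a\|\le2$,

$$n_t(a):=\#(\mathcal S_t(p,a)\cap B_R)=\#\{z\in Z:\Phi_t(z)=a,\ \|P_t(z)\|\le R\}. \tag{4.2}$$

In the next two lemmas, $p\in\Omega\cap B_1$ and $t$ is small. If $G$ does not depend on $v$, their constants and the range of $t$ are uniform in $p$. Indeed, $P_t$ is then independent of $p$, and $p$ can be included among the parameters of each tame family used in the proofs.

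**Lemma 4.1.** *We have*

$$\sup_Z\|\Phi_t-\Phi_0\|+\int_Z\|\nabla\Phi_t-\nabla\Phi_0\|\le c\,\varepsilon(t).$$

*Proof.* Define $F_{i,[t]}$ as above with $F_i$ in place of $F$, and let $\ell_i(h):=DF_i(x_0,0)(h,p)$. On bounded sets, $F_{i,[t]}-\ell_i$ and its Jacobian are $O(\delta(t))$. The connected path $\{F_{[s]}(h):0<s\le t\}$ thus lies in a fixed number of balls of radius $O(\delta(t))$. It follows that $F_{[t]}-F_{[0]}=O(\delta(t))$, which proves the uniform estimate.

At each $z$, the mapping $F_{[t]}\circ P_t$ agrees with some $F_{i,[t]}\circ P_t$. For such an index, the tame mapping $g_i:=(F_{[0]}-\ell_i)\circ P_0$ satisfies $\|g_i(z)\|\le c\varepsilon(t)$. Jacobians of Lipschitz mappings agree almost everywhere on the set where the mappings agree. Hence, almost everywhere,

$$\|\nabla\Phi_t-\nabla\Phi_0\|\le c\delta(t)+c\|\nabla P_t-\nabla P_0\|+\sum_i\|\nabla g_i\|\,\mathbf 1_{\{\|g_i\|\le c\varepsilon(t)\}}.$$

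On each coordinate line, each component of $g_i$ has a bounded number of intervals of monotonicity. On each such interval, its variation over the set $\{\|g_i\|\le c\varepsilon(t)\}$ is at most $2c\varepsilon(t)$. So the last sum has integral $O(\varepsilon(t))$, and Theorem 3.1 finishes the proof. □

Put $Z_\eta:=\{z\in Z:|\,\|P_0(z)\|-R\,|\le\eta\}$.

**Lemma 4.2.** *For $\eta:=c_0\varepsilon(t)$, with $c_0$ sufficiently large,*

$$\int_{B_1}|n_t(a)-n_0(a)|\,da\le c\,(\eta+\operatorname{vol}Z_\eta).$$

*Proof.* Choose $c_0\ge1$ so that $\eta$ bounds the expression in Lemma 4.1, and take $t$ so small that $\eta<1/4$. Let $\chi:\mathbb R^n\to[0,1]$ be Lipschitz, equal to $1$ on $B_1$ and to $0$ outside $B_{3/2}$. By (4.2) and the area formula for Lipschitz mappings (Evans and Gariepy [6, §3.3]),

$$\int\chi\,n_t\,da=\int_{Z\cap\{\|P_t\|\le R\}}\chi(\Phi_t)\,|\det\nabla\Phi_t|\,dz. \tag{4.3}$$

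The same formula holds at $t=0$. The two domains of integration differ only within $Z_\eta$, and the Jacobians are uniformly bounded. Lemma 4.1 therefore gives

$$\Big|\int\chi\,(n_t-n_0)\,da\Big|\le c\,(\eta+\operatorname{vol}Z_\eta). \tag{4.4}$$

We next show that $n_t\ge n_0$ outside a small set. Call $z$ *regular* if $P_0$ and $\Phi_0$ are $C^1$ near $z$ and $\nabla\Phi_0(z)$ is nonsingular. Let $\Sigma_\eta$ be the image under $\Phi_0$ of the union of $Z_\eta$ and the nonregular points of $Z$. These sets are compact and form a tame family. By (T3) and the area formula, the nonregular points have a null image. Thus (2.3) gives

$$\operatorname{vol}(\Sigma_\eta+B_{2\eta})\le c\,(\eta+\operatorname{vol}Z_\eta). \tag{4.5}$$

Let $a\in B_{3/2}\setminus(\Sigma_\eta+B_{2\eta})$, and let $U$ be the open ball of radius $2\eta$ about $a$. The set

$$O:=\{z:\Phi_0(z)\in U,\ \|P_0(z)\|\le R\}$$

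lies in the interior of $Z$ and consists of regular points with $\|P_0(z)\|<R-\eta$. Hence $O$ is open, and $\Phi_0:O\to U$ is a proper local diffeomorphism. Since $U$ is a ball, this mapping has $n_0(a)$ inverse branches $\psi_j:U\to O$ with disjoint ranges.

For each $j$, the continuous mapping

$$a'\mapsto a+a'-\Phi_t(\psi_j(a'))$$

sends $a+B_\eta$ into itself. By Brouwer's theorem it has a fixed point $a_j$. The points $z_j:=\psi_j(a_j)$ are distinct and satisfy $\Phi_t(z_j)=a$ and $\|P_t(z_j)\|\le R$. Thus $n_t(a)\ge n_0(a)$.

By the area formula, $n_0$ is finite almost everywhere, and by (T1) its finite values are bounded. So (4.5) implies $\int\chi\,(n_0-n_t)_+\le c(\eta+\operatorname{vol}Z_\eta)$. Combine this with (4.4) and the identity $|n_t-n_0|=(n_t-n_0)+2(n_0-n_t)_+$. □

For the rest of this section, $G$ does not depend on $v$. The following theorem is our main result.

**Theorem 4.1.** *Suppose that* (A1)–(A3) *hold, with $G$ independent of $v$. Let $R>0$, and let $\varepsilon(t)\to0$ be given by (3.1). Then $\Psi(p,a)=\mathcal S_0(p,a)$, and the following hold for $\|p\|\le1$ and small $t$, with $c$ independent of $p$.*

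(i) *If $\|a\|\le1$ and $h\in\mathcal S_t(p,a)\cap B_R$, then there are $a'$ and $d\in\Psi(p,a')$ with $\|a-a'\|+\|h-d\|\le c\varepsilon(t)$. The same holds with $\mathcal S_t$ and $\Psi$ interchanged.*

(ii) *The numbers of solutions satisfy*

$$\int_{B_1}\big|\#(\mathcal S_t(p,a)\cap B_R)-\#(\Psi(p,a)\cap B_R)\big|\,da\le c\,\varepsilon(t).$$

(iii) *Fix $p$ and $\gamma>0$. For all $a\in B_1$ outside a set whose measure tends to $0$ as $t\downarrow0$, there is a bijection $d_j\mapsto h_j$ between the finite sets $\Psi(p,a)\cap B_R$ and $\mathcal S_t(p,a)\cap B_R$ with $\|h_j-d_j\|\le\gamma$. Moreover, the contingent derivatives of $\Psi(p,\cdot)$ at $(a,d_j)$ and of $\mathcal S(tp,\cdot)$ at $(ta,x_0+th_j)$ are linear mappings that differ by at most $\gamma$ in norm.*

*Proof.* The parameterizations $(\Phi_t,P_t)$ converge to $(\Phi_0,P_0)$, so $\mathcal S_0\subset\Psi$. Passing to the limit in (4.1) gives the reverse inclusion. Assertion (i) follows from Lemma 4.1 by evaluating both parameterizations at the same $z\in Z$.

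Here $P_0$ is positively homogeneous in $z$. Each ray from the origin therefore meets $Z_\eta$ in an interval of length $O(\eta)$, uniformly over the rays. Thus $\operatorname{vol}Z_\eta=O(\eta)$, and Lemma 4.2 gives (ii).

For (iii), use the notation of the preceding proof. As $\eta\downarrow0$, the compact sets $\Sigma_\eta$ decrease to the null set $\Sigma_0$. Let $E$ be a compact subset of $B_1\setminus\Sigma_0$. For small $t$, the construction of the points $z_j$ applies to all $a\in E$. It takes place in a fixed compact set of regular points, on which $\nabla P_0$, $\nabla\Phi_0$ and $(\nabla\Phi_0)^{-1}$ are bounded and uniformly continuous. In particular, $\|z_j-\psi_j(a)\|=O(\varepsilon(t))$. Put $d_j:=P_0(\psi_j(a))$ and $h_j:=P_t(z_j)$.

Remove from $E$ the points where $n_t\ne n_0$. Remove also the image under $\Phi_t$ of the set of $z\in Z$ at which one of the Jacobians below fails to exist, or

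$$\|\nabla P_t-\nabla P_0\|+\|\nabla\Phi_t-\nabla\Phi_0\|>\varepsilon(t)^{1/2}.$$

By (ii), Theorem 3.1 and Lemma 4.1, the removed set has measure $O(\varepsilon(t)^{1/2})$. For the remaining $a$, the $h_j$ exhaust $\mathcal S_t(p,a)\cap B_R$, and $\nabla\Phi_t(z_j)$ is nonsingular.

Because the parameterization is bi-Lipschitz, the contingent cone to the graph is the range of $(\nabla\Phi_t(z_j),\nabla P_t(z_j))$. The contingent derivative, which is unchanged by the rescaling, is thus $\nabla P_t(z_j)\nabla\Phi_t(z_j)^{-1}$. Its difference from $\nabla P_0(\nabla\Phi_0)^{-1}$ at $\psi_j(a)$ tends to $0$ uniformly in the remaining $a$, and so does $h_j-d_j$. Since $\operatorname{vol}(B_1\setminus E)$ can be made arbitrarily small, (iii) follows. □

**Remark 4.1.** Suppose also that $Q$ is second order regular at $G(x_0)$ and Robinson's constraint qualification holds. For small $\tau$, $P_0(z)$ is then the minimizer of the convex function $\|z-\cdot\|^2+\tau\phi(\cdot)$; see [16, (4.7)]. By (4.1), $\Psi(p,a)$ is the solution set of (1.2). So Theorem 4.1 turns the inclusion of [16, Theorem 4.2] into a bijection for most parameters.

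**Corollary 4.1.** *Under the assumptions of Theorem 4.1, suppose that $\Psi(0)=\{0\}$. Then there is a neighborhood $V$ of $x_0$ such that*

$$\operatorname{vol}\{u\in B_t:\#(\mathcal S(u)\cap V)\ne\#\Psi(u)\}\le c\,\varepsilon(t)\operatorname{vol}(B_t)$$

*for small $t$. In particular, if $\Psi$ is single valued, then (1.1) has exactly one solution in $V$ for all $u$ in a set of density one at $0$.*

*Proof.* The condition $\Psi(0)=\{0\}$ is equivalent to the locally upper Lipschitz property (see [16, Proposition 4.2]). Thus, for some $V$ and $R$, we have $\mathcal S(u)\cap V\subset x_0+B_{R\|u\|}$ for small $u$, and hence $\Psi(u)\subset B_{R\|u\|}$. Integrate (ii) over $p$ and use the positive homogeneity of $\Psi$. □

We next estimate $\varepsilon(t)$ when $Q$ is a cone and $G(x_0)=0$. Polyhedral, second order cone and semidefinite constraints can always be written locally in this form [3, §3.4.4]. Let $Q^\circ$ be the polar cone, and put

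$$A:=DG(x_0),\quad C:=\{d:Ad\in Q,\ \langle y_0,d\rangle=0\},\quad\Lambda:=\{\lambda\in Q^\circ:A^*\lambda=y_0\}.$$

We say that *error bounds of exponent $\theta\in(0,1]$* hold if, on bounded sets of $h\in\mathbb R^n$ and $\lambda\in Q^\circ$,

$$\operatorname{dist}(h,C)\le c\big(\operatorname{dist}(Ah,Q)+|\langle y_0,h\rangle|\big)^\theta,\qquad\operatorname{dist}(\lambda,\Lambda)\le c\|A^*\lambda-y_0\|^\theta. \tag{4.6}$$

This property does not depend on $\tau$. It holds with $\theta=1$ for polyhedral $Q$ (Hoffman [9]), and with $\theta=2^{1-k}$ for the cone of positive semidefinite $k\times k$ matrices (Sturm [17]).

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, suppose that $Q$ is a cone, $G(x_0)=0$, and (4.6) holds. Then $\varepsilon(t)=O\big((t^\theta+\delta(t))^{1/2}\big)$. In particular, if $D^2G$ and the $DF_i$ are locally Lipschitz, then $\varepsilon(t)=O(t^{\theta/2})$.*

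*Proof.* Put $\gamma:=t^\theta+\delta(t)$, $H(d):=D^2G(x_0)(d,d)$ and $\Lambda_L:=\Lambda\cap B_L$. The set $\Lambda$ contains a point of norm at most $\kappa\|y_0\|\le L/4$. Convex combinations with that point show that $\operatorname{dist}(\lambda,\Lambda_L)\le c\operatorname{dist}(\lambda,\Lambda)$ for $\lambda\in B_L$.

For $z\in Z$, define

$$\psi(d):=\max_{\lambda\in\Lambda_L}\langle\lambda,H(d)\rangle,\qquad J(d):=\psi(d)+\|d-z\|^2,\qquad J_t(h):=-2t^{-1}\langle y_0,h\rangle+\|h-z\|^2.$$

The point $P_t(z)$ minimizes $J_t$ over $K_t:=t^{-1}(K-x_0)$. The function $J-\frac12\|\cdot\|^2$ is convex. Hence $J$ has a unique minimizer $\bar d$ over $C$, which is bounded for $z\in Z$, and

$$J(d)\ge J(\bar d)+\tfrac12\|d-\bar d\|^2,\qquad d\in C. \tag{4.7}$$

All estimates below are uniform in $z\in Z$.

We first bound $\min_{K_t}J_t$ from above. Since $r^\theta\le t^\theta+t^{\theta-1}r$ for $r\ge0$, the second bound in (4.6) gives a constant $c_1$ with

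$$\langle\lambda,H(\bar d)\rangle-c_1t^{\theta-1}\|A^*\lambda-y_0\|\le\psi(\bar d)+c_1t^\theta,\qquad\lambda\in Q^\circ\cap B_L.$$

The support function of $Q^\circ\cap B_L$ is $L\operatorname{dist}(\cdot,Q)$. By the minimax theorem there is $w$, with $\|w\|\le c_1t^{\theta-1}$, such that

$$-\langle y_0,w\rangle+L\Delta\le\psi(\bar d)+c_1t^\theta,\qquad\Delta:=\operatorname{dist}(Aw+H(\bar d),Q)=O(t^{\theta-1}).$$

For $h_1:=\bar d+\frac12tw=\bar d+O(t^\theta)$, Taylor's formula gives

$$G_t(h_1)=tA\bar d+\tfrac12t^2\big(Aw+H(\bar d)+O(\gamma)\big).$$

As $A\bar d\in Q$, assumption (A3) provides $h_2\in K_t$ with $\|h_2-h_1\|\le\frac12\kappa t(\Delta+O(\gamma))=O(t^\theta)$. Using $\kappa\|y_0\|\le L$, we obtain

$$J_t(P_t(z))\le J_t(h_2)\le-\langle y_0,w\rangle+L\Delta+\|\bar d-z\|^2+O(\gamma)\le J(\bar d)+O(\gamma). \tag{4.8}$$

Now let $h:=P_t(z)$. This point is bounded, and $Ah+\frac12t(H(h)+O(\delta(t)))\in Q$. Thus $\operatorname{dist}(Ah,Q)=O(t)$, and pairing with $\lambda\in\Lambda_L$ gives

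$$-2t^{-1}\langle y_0,h\rangle\ge\psi(h)-O(\delta(t)).$$

Together with (4.8), this shows that $\langle y_0,h\rangle=O(t)$ and $J(h)\le J(\bar d)+O(\gamma)$. By the first bound in (4.6), there is $d\in C$ with $\|d-h\|=O(t^\theta)$. Since $J$ is locally Lipschitz, $J(d)\le J(\bar d)+O(\gamma)$, and (4.7) yields $\|h-\bar d\|=O(\gamma^{1/2})$. Hence $P_0(z)=\bar d$ and $\rho(t)=O(\gamma^{1/2})$. □

In the original variables, the bound $\varepsilon(t)=O(t^{\theta/2})$ means that the error in Theorem 4.1(i) is $O(t^{1+\theta/2})$. The first example shows that neither this exponent nor the one for the count can be increased. Its conic constraint is modeled on [3, Example 4.54].

**Example 4.1.** Let $n=4$, $x_0=0$ and $F(x):=(-x_1,x_2,-x_3,-1)$. For $0<\theta<1$ take

$$G(x):=(x_4-x_2^2;\ x_4,x_3,x_1^2),\qquad Q:=\mathbb R_+\times\{\xi:\xi_1,\xi_2\ge0,\ \xi_1^{1-\theta}\xi_2^\theta\ge|\xi_3|\}.$$

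For $\theta=1$ take $G(x):=(x_4-x_2^2,\ x_4-x_1^3,\ x_3)$ and $Q:=\mathbb R^3_+$.

Robinson's constraint qualification holds, $C=\{d:d_3\ge0,\ d_4=0\}$, and the first bound in (4.6) holds with exponent $1$. For $\theta<1$, a bounded vector $\lambda=-(s_0;s_1,s_2,s_3)\in Q^\circ$ satisfies $|s_3|\le cs_2^\theta$ and $A^*\lambda-y_0=(0,0,-s_2,\tau-s_0-s_1)$. So the second bound holds with exponent $\theta$, as it does in the polyhedral case. For small $\tau$, the preceding proof gives $\psi(d)=2\tau d_2^2$, whence

$$\Psi(a)=\{(a_1,a_2,\max\{a_3,0\},0)\}.$$

This mapping is single valued and Lipschitz.

In the region $x_1>0$, the set $K$ is given by $x_4\ge\max\{x_2^2,g(x_1,x_3)\}$. Here $g$ is the closed convex function that equals, for $x_3>0$, $(x_1^2x_3^{-\theta})^{1/(1-\theta)}$ if $\theta<1$ and $|x_1|^3$ if $\theta=1$, and is $+\infty$ for $x_3<0$.

Let $a_1,-a_3\in[t/4,t/2]$ and $|a_4|\le t/2$, and put $\nu:=1-a_4$. For $\mu\in[1/4,2]$, let $(x_1,x_3)$ minimize

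$$\mu g(x_1,x_3)+\tfrac12(x_1-a_1)^2+\tfrac12x_3^2+|a_3|x_3.$$

The minimizer and the value $g_\mu$ of $g$ there depend continuously on $\mu$. Testing at $(a_1,t^{1+\theta})$ shows that the minimum is $O(t^{2+\theta})$. Hence $x_1=a_1+o(t)$ and $x_3=O(t^{1+\theta})$, and therefore $c_1t^{2+\theta}\le g_\mu\le c_2t^{2+\theta}$ with $c_1>0$.

The point $(x_1,x_2,x_3,g_\mu)$ solves (1.1) provided that

$$a_2+x_2=2(\nu-\mu)x_2,\qquad\mu\le\nu,\qquad x_2^2\le g_\mu,\qquad(\nu-\mu)(g_\mu-x_2^2)=0.$$

Let $|a_2|\le\frac14c_1^{1/2}t^{1+\theta/2}$. One solution is given by $\mu=\nu$ and $x_2=-a_2$. Two more have $x_2=\pm g_\mu^{1/2}$. Indeed, for either sign, the equation $2(\nu-\mu)-1=a_2/x_2$ has a root $\mu\in[1/4,3/4]$ by the intermediate value theorem.

Thus there are at least three solutions in $B_t$ for a fraction of order $t^{\theta/2}$ of the parameters $a\in B_t$. Two of them are at least $2c_1^{1/2}t^{1+\theta/2}$ apart. Consequently neither (i) nor (ii) of Theorem 4.1 holds with $o(t^{\theta/2})$ in place of $\varepsilon(t)$.

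**Example 4.2.** The exceptional parameters need not lie in a cone of measure zero, even for $C^\infty$ inequalities satisfying Robinson's constraint qualification. Let $g(s):=e^{-1/s^2}\sin(1/s)$, $g(0):=0$, and

$$K:=\{x\in\mathbb R^2:x_2\ge g(x_1),\ x_2\ge-g(x_1)\},\qquad F(x):=(x_1,-1).$$

At $x_0=0$ we have $\Psi(a)=\{(-a_1,0)\}$. Let $a$ be small, with $s:=-a_1\ne0$ a zero of $g$. Then $(s,0)$ is a solution. The function $(1-a_2)|g|'(x_1)-(x_1-s)$ changes sign between $s$ and each neighboring zero of $g$, which gives two further solutions. Such parameters accumulate at $0$ on every ray with $a_1\neq0$.

**Example 4.3.** Second order regularity cannot replace tameness. Let $G$ be the identity, and let $K=Q$ be the epigraph of the convex function $g$ that interpolates $s^2$ linearly between the nodes $\pm1/j$, $j\ge1$, and equals $s^2$ elsewhere. Since $g(s)=s^2+O(s^4)$, this set is second order regular at $x_0=0$. For $F(x):=(\frac32x_1,-1)$, system (1.2) has the unique solution $(2a_1,0)$.

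With $\nu:=1-a_2$, the vertex $(1/j,1/j^2)$, $j\ge2$, solves (1.1) iff

$$a_1\in\frac{2\nu-3/2}{j}+\nu\Big[-\frac1{j(j+1)},\ \frac1{j(j-1)}\Big].$$

As $j\to\infty$ and $\nu\to1$, these intervals have half-length asymptotic to $j^{-2}$ and spacing asymptotic to $j^{-2}/2$. By this and symmetry, every sufficiently small $a$ with $a_1\ne0$ has at least three solutions, all of the form $(2a_1,0)+o(\|a\|)$.

## 5. Parameterized generalized equations.

We return to constraints that depend on $v$. By (2.1), near $(x_0,0)$ the inclusion $x\in\mathcal S(v,a)$ means that, for some $\lambda$,

$$F(x,v)+a=D_xG(x,v)^*\lambda,\qquad\lambda\in N_Q(G(x,v)).$$

The contingent derivative estimates for this system in [16, §5] assume the strict constraint qualification, which makes the multiplier unique. The count holds without it, although we do not obtain a rate.

**Theorem 5.1.** *Suppose that* (A1)–(A3) *hold. Then, for every $R>0$,*

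$$\lim_{t\downarrow0}\int_{\|u\|\le1}\big|\#(\mathcal S_t(u)\cap B_R)-\#(\Psi(u)\cap B_R)\big|\,du=0. \tag{5.1}$$

*If also $\Psi(0)=\{0\}$, then there is a neighborhood $V$ of $x_0$ such that $\#(\mathcal S(u)\cap V)=\#\Psi(u)$ for all $u$ in a set of density one at $0$.*

*Proof.* For $p\notin\Omega$ put $\mathcal S_0(p,a):=\varnothing$. For such $p$, Proposition 2.1 and (4.2) give $n_t\equiv0$ on $B_1$ for small $t$.

By homogeneity, the set $\{(z,p):p\in\Omega,\ \|P_0(z,p)\|=R\}$ is null. Hence, for almost every $p\in\Omega$, $\operatorname{vol}Z_\eta\to0$ as $\eta\downarrow0$. Lemma 4.2 now gives $\int_{B_1}|n_t-n_0|\,da\to0$ for almost every $p\in B_1$. By (4.3), these integrals are bounded uniformly in $t$ and $p$. Dominated convergence proves (5.1) with $\mathcal S_0$ in place of $\Psi$.

It remains to show that $\mathcal S_0(p,\cdot)=\Psi(p,\cdot)$ for almost every $p$. The inclusion $\mathcal S_0\subset\Psi$ holds as in Theorem 4.1. For the converse, take $z\in\mathbb Q^n$ and positive integers $j,k$, and define two tame sets:

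- $E(z,j,k)$ consists of those $p\in\Omega$ such that, for every $t\in(0,1/j)$, there is a $1/k$-solution at $(t,z,p)$ within $1/k$ of $P_0(z,p)$.
- $E'(j,k)$ consists of those $p$ such that, for every $t\in(0,1/j)$, there is no $1/j$-solution at $(t,0,p)$ in $B_k$.

By the proof of Proposition 2.1, for fixed $z$ and $k$ the sets $E(z,j,k)$ cover $\Omega$, and the sets $E'(j,k)$ cover its complement. Discard the boundaries of all these sets and the discontinuity points of the mappings $P_0(z,\cdot)$, $z\in\mathbb Q^n$. By (T3), the discarded set is null.

Let $p$ be a remaining point, and let $t\downarrow0$ and $p'\to p$. If $p\in\Omega$, then for all $z\in\mathbb Q^n$ and $k$ it is interior to some $E(z,j,k)$. Lemma 2.2(ii) gives $P_t(z,p')\to P_0(z,p)$. If $p\notin\Omega$, then for every $k$ it is interior to some $E'(j,k)$. Lemma 2.2(i) gives $\|P_t(0,p')\|\to\infty$. By the Lipschitz bound in $z$, both limits hold uniformly for bounded $z$.

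Passing to the limit in (4.1) now yields $\Psi(p,a)\subset\mathcal S_0(p,a)$ for every $a$, which proves (5.1). The last assertion follows as in Corollary 4.1. □
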